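\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{asmp}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\begin{frontmatter}

\title{Any Bounded Infinite Training Set Determines the Reduced Control of a Generic Smooth System in Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A control-linear system with at least two controls is a model of a neural network with a continuum of layers, the control playing the role of the weights. We find which bounded training sets determine the weights. Let the state manifold have dimension at least two, and let the output map, which may be scalar, be analytic with isolated critical points. A finite set never determines the control. Given any bounded infinite set, for instance a convergent sequence, the outputs of a Baire-generic smooth system on this set determine every square-integrable control up to tree-like equivalence, which no system can detect. For such a system, and for labels produced by one of its controls, the global minimizers of the regularized training problem converge in $L^2$ to the reduced form of that control as the data accumulate and the regularization vanishes. The sub-Riemannian distances between $N$-point ensembles increase to the metric of a real tree.
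\end{abstract}

\end{frontmatter}

\section{Introduction and problem setting}

A residual neural network passes its input through a long chain of maps, each close to the identity and each depending on some weights. When the number of layers tends to infinity, the chain becomes the flow of a control system. Agrachev and Sarychev \cite{AS22} studied the control-linear model
\begin{equation}\label{eq_sys}
\dot x=\sum_{i=1}^r f_i(x)u_i(t),\qquad x\in\M,\quad t\in[0,1].
\end{equation}
The vector fields $f_i$ are fixed, and $u(t)$ is the vector of weights of the layer $t$. If $P^u:x(0)\mapsto x(1)$ is the end-point map and $p$ is an output map, then the network computes $p\circ P^u$. To train it on points $x^k$ with labels $c_k$ one minimizes
\begin{equation}\label{eq_J}
\mathcal J_{N,\beta}(u)=\frac12\sum_{k=1}^N\left|p(P^u(x^k))-c_k\right|^2+\frac\beta2\int_0^1|u(t)|^2dt,\qquad\beta>0 .
\end{equation}

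Most results on this model concern the existence of a control which fits the data. Generic systems steer any finite ensemble of points to any other \cite{AS20}; see also \cite{CLT}. Under Lie-algebraic conditions the maps $P^u$ approximate all diffeomorphisms isotopic to the identity \cite{AS22,JC}. For the problem \eqref{eq_J}, first-order conditions are given in \cite{AS22} and training algorithms in \cite{Sca}.

We ask the opposite question. \emph{Which training sets determine the control, and what do the minimizers of \eqref{eq_J} converge to as the data accumulate?}

Two operations on the path $t\mapsto\int_0^tu$ never change $P^u$: a change of parameter, and the insertion of a piece which is immediately retraced. These operations and their limits define the \emph{tree-like equivalence}. By the theorems of Chen \cite{Chen} and Hambly and Lyons \cite{HL}, nothing else is lost if one may use all the systems on nilpotent Lie groups, of unbounded dimension. Le Donne and Z\"ust \cite{LZ} deduced that the inverse limit of the free Carnot groups is a real tree. Tlas \cite{Tlas} obtained a related uniqueness theorem for the holonomies of all connections. Bailleul and Diehl \cite{BD} recover the driving signal of one generic system from finitely many trajectories, observed at all times. For sigmoidal networks of finite depth, Fefferman \cite{Fef} proved that the whole input-output map determines generic weights up to symmetries. The recent works \cite{LBB,PB} treat a different problem, the recovery of a vector field from its trajectories.

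In our question there is one system in a fixed dimension, it is observed only at the final time, and the controls range over all of $L^2$. The standard Baire argument, which shows for instance that two generic homeomorphisms of the circle generate a free group \cite{Ghys}, removes the possible relations one at a time. Here the possible relations form an infinite-dimensional family.

We assume that $\dim\M\ge2$, that $r\ge2$, and that $p$ is analytic with isolated critical points. The main result (Theorem~\ref{thm_main}) is a dichotomy for bounded training sets $X$. If $X$ is finite, it determines the control for no system. If $X$ is infinite, then for a generic smooth system the outputs on $X$ determine every control up to tree-like equivalence. No density or spacing condition is imposed on $X$. It may be a sequence on a line which converges arbitrarily fast.

Under the same assumptions we derive the following for generic systems.
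\begin{itemize}
\item The Taylor series of the output at any one point determines the control up to equivalence (Theorem~\ref{thm_jet}). For networks of depth $k$, almost every set of $2kr+1$ points suffices (Corollary~\ref{cor_depth}).
\item If the labels are produced by a control, then the global minimizers of \eqref{eq_J} recover its reduced form. A version of this holds for noisy labels (Theorem~\ref{thm_train}).
\item The sub-Riemannian geometry of $N$-point ensembles tends to that of a real tree (Theorem~\ref{thm_tree}).
\end{itemize}
The main theorem also holds within the class of Hamiltonian systems on a compact manifold (Theorem~\ref{thm_ham}).

The proof uses one device several times. At a generic system, a coincidence between two controls survives every small perturbation of the system, provided the controls may change slightly. We choose the perturbed system to be analytic, apart from a modification which some of the training points do not notice. Analytic continuation then shows that the coincidence holds both with and without the modification, and so a new derivative vanishes. In the end the coincidence holds for all systems, and a construction in the plane shows that the two controls are equivalent.

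Genericity is meant in the sense of Baire, in the $C^\infty$ class. We do not decide identifiability for a prescribed activation function, we give no rates, and we do not treat $\dim\M=1$.

\section{Equivalent controls and identifiable systems}

\begin{asmp}[state space and vector fields]\label{asmp_M}
The manifold $\M$ is a connected real-analytic submanifold of $\R^n$, without boundary and closed as a subset, of dimension $d\ge2$. It carries the induced metric. The vector fields $f_1,\dots,f_r$, $r\ge2$, are $C^\infty$-smooth and bounded together with their covariant derivatives of each order.
\end{asmp}

The spaces $\R^d$, the tori, the spheres and their products are examples. We call $f=(f_1,\dots,f_r)$ a \emph{system} and denote by $\F$ the Fr\'echet space of systems, with the topology of uniform convergence of each covariant derivative. For compact $\M$ this is the usual $C^\infty$ topology. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\F$.

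\begin{asmp}[output]\label{asmp_p}
The map $p:\M\to\R^s$ is real-analytic, and the points where $dp=0$ are isolated.
\end{asmp}

One may take the inclusion $\M\subset\R^n$, which means that the full state is observed. One may also take a coordinate projection, as in \cite{AS22}, or an analytic Morse function. Both assumptions are in force throughout the paper.

Controls are elements of $L^2([0,1],\R^r)$, with norm $\|\cdot\|$, and $\wto$ denotes weak convergence. The ball $B_L=\{\|u\|\le L\}$ with the weak topology is a compact metrizable space. We write $P_t(f,u)$ for the flow of \eqref{eq_sys} and $P(f,u)=P_1(f,u)$. When $f$ is fixed we abbreviate these to $P^u_t$ and $P^u$. All these maps are regarded as taking values in $\R^n$.

The \emph{signature} of $u$ is the collection of the numbers
\[
S_I(u)=\int_{0<t_1<\dots<t_k<1}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k,\qquad I=(i_1,\dots,i_k).
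\]
We write $u\sim v$ if $u$ and $v$ have the same signature. The following facts are due to Hambly and Lyons \cite{HL}.
\begin{enumerate}
\item[(S1)] The relation $\sim$ is the tree-like equivalence of the paths $\int_0^tu$. The classes form a group under concatenation $u*v$. The inverse of $u$ is represented by $u^{-1}(t)=-u(1-t)$.
\item[(S2)] If $u\sim v$, then $P(f,u)=P(f,v)$ for every system $f$.
\item[(S3)] Each class contains a shortest path, which is unique up to parametrization.
\end{enumerate}
Let $\ell(u)$ be the length of the shortest path in the class of $u$. The \emph{reduced control} $\bar u$ traverses this path at constant speed. By the Cauchy--Schwarz inequality, $\bar u$ is the unique element of least norm in the class, and $\|\bar u\|=\ell(u)$.

\begin{rem}\label{rem_drift}
If $u_1\equiv1$, then $S_{(1,\dots,1,i)}(u)=\frac1{k!}\int_0^1t^ku_i(t)dt$, where $1$ is repeated $k$ times. Hence two controls with first component $1$ are equivalent only if they are equal. Thus for systems with drift, ``up to equivalence'' may be omitted from the identifiability statements below.
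\end{rem}

\begin{defn}[identifiability]
A system $f$ is identifiable from a set $X\subset\M$ if, for all controls $u,v$, the equality $p\circ P^u=p\circ P^v$ on $X$ implies $u\sim v$.
\end{defn}

\begin{thm}[finite and infinite training sets]\label{thm_main}
Let Assumptions \ref{asmp_M} and \ref{asmp_p} hold, and let $X\subset\M$ be bounded.

i) If $X$ is finite, then no system is identifiable from $X$.

ii) If $X$ is infinite, then a generic system is identifiable from $X$.
\end{thm}

The generic set in ii) depends on $X$ and $p$, but not on the controls.

\begin{proof}[Proof of i)]
Let $X$ have $N$ points. Consider the controls $(1,w,0,\dots,0)$, with $w$ in a linear space of dimension $Ns+1$. Their outputs on $X$ define a continuous map from this space to $\R^{Ns}$. By invariance of domain this map is not injective. By Remark~\ref{rem_drift} the controls are pairwise inequivalent.
\end{proof}

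Part ii) is proved in Sections \ref{sec_pers}--\ref{sec_plane}. We will use the following standard facts, which are proved in the Appendix.

\begin{lem}\label{lem_reg}
a) Let $f^\nu,f,h^1,\dots,h^m\in\F$. Suppose that $f^\nu\to f$ in $C^\infty$ on compact sets and that $u^\nu\wto u$. Then the smooth maps
\[
(\eps,x)\mapsto P_t\Big(f^\nu+\sum_l\eps_lh^l,\,u^\nu\Big)(x)
\]
converge to the corresponding map for $(f,u)$, in $C^\infty$ on compact subsets of $\R^m\times\M$ and uniformly in $t$.

b) If $f,h\in\F$ are analytic, then $(\eps,x)\mapsto P(f+\eps h,u)(x)$ is analytic on $\R\times\M$ for every control $u$.

c) Analytic systems are dense in $\F$.
\end{lem}

\section{Persistence of coincidences}\label{sec_pers}

The next lemma is a form of Fort's theorem on semicontinuous maps \cite{Fort}.

\begin{lem}\label{lem_fort}
Let $K$ be a compact metric space and let $\Rel\subset\F\times K$ be closed. A generic $f$ has the following property. If $(f,\omega)\in\Rel$ and $f^\nu\to f$, then there exist $\omega^\nu\to\omega$ such that $(f^\nu,\omega^\nu)\in\Rel$ for all large $\nu$.
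\end{lem}

\begin{proof}
Consider the countably many closed balls $B\subset K$ with rational radii and with centres in a countable dense set. The set
\[
A_B=\{f\mid (f,\omega)\in\Rel\text{ for some }\omega\in B\}
\]
is closed, because $B$ is compact. Hence its boundary is closed and nowhere dense. Let $f$ lie outside all these boundaries, and let $(f,\omega)\in\Rel$. For every $B$ containing $\omega$, the system $f$ is an interior point of $A_B$, so $f^\nu\in A_B$ for large $\nu$. Such balls can be taken arbitrarily small.
\end{proof}

We call a set $\Rel$ of triples $(f,u,v)$ a \emph{closed condition} if it is stable under the limits $f^\nu\to f$ in $\F$, $u^\nu\wto u$, $v^\nu\wto v$. All the conditions below are closed by Lemma~\ref{lem_reg}a). Applying Lemma~\ref{lem_fort} to $K=B_L\times B_L$, $L=1,2,\dots$, we obtain the following.

\begin{cor}[persistence]\label{cor_pers}
Given countably many closed conditions, a generic $f$ has the following property for each of them. If $(f,u,v)\in\Rel$ and $f^\nu\to f$, then there exist $u^\nu\wto u$ and $v^\nu\wto v$ such that $(f^\nu,u^\nu,v^\nu)\in\Rel$ for all large $\nu$.
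\end{cor}

From now on, $g^\nu$ denotes a sequence of \emph{analytic} systems converging to the system $f$ under consideration. It exists by Lemma~\ref{lem_reg}c). Once $u^\nu,v^\nu$ have been chosen, we put
\begin{equation}\label{eq_Q}
Q_\nu=P(g^\nu,u^\nu),\qquad Q'_\nu=P(g^\nu,v^\nu).
\end{equation}
These maps are analytic. They converge to $P^u$ and $P^v$ in $C^\infty$ on compact sets.

\section{From a sequence of points to the whole manifold}\label{sec_seq}

Let $X$ be bounded and infinite. Choose distinct points $x_j\in X$ which converge to a point $x_*\in\M$, with $x_j\ne x_*$. We may assume that they all lie in the interior of a closed ball $D$ of an analytic chart.

\begin{lem}\label{lem_tail}
After finitely many terms of the sequence are deleted, the following holds. If a function analytic near $D$ vanishes at $x_j$ for all large $j$, then it vanishes at every $x_j$.
\end{lem}

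\begin{proof}
By Frisch's theorem \cite{Fri}, the ring of germs of real-analytic functions along a closed ball is Noetherian. The ideals $I_m$ of the functions vanishing at all $x_j$, $j\ge m$, form an increasing chain. Hence $I_m=I_{m_0}$ for some $m_0$ and all $m\ge m_0$. Delete the terms with $j<m_0$.
\end{proof}

We fix such a sequence. In this section the perturbations are changes of variables. If $\Psi$ is a compactly supported diffeomorphism, then $P(\Psi_*g,u)=\Psi\circ P(g,u)\circ\Psi^{-1}$. If $W$ is a compactly supported vector field, then $(e^{\pm W/\nu})_*g^\nu\to f$ in $\F$.

\begin{prop}[outputs determine states]\label{prop_out}
For a generic $f$, if $p(P^ux_j)=p(P^vx_j)$ for all $j$, then $P^ux_j=P^vx_j$ for all large $j$.
\end{prop}

\begin{proof}
Let $\Rel$ be the condition that the outputs agree at all $x_j$. Let $f$ have the persistence property for $\Rel$, and let $(f,u,v)\in\Rel$.

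Put $\Sigma=\{x_*,P^ux_*,P^vx_*\}$. The maps $P^u,P^v$ are injective, and a compact set contains only finitely many zeros of $dp$. So for all large $j$ the points $P^ux_j$ and $P^vx_j$ lie outside $\Sigma$, and $dp\neq0$ at both of them.

Suppose that $P^ux_j\ne P^vx_j$ for such a $j$. One of these two points differs from $x_j$. By symmetry we may assume that it is $y=P^ux_j$. Choose a vector field $W$ with $dp(W(y))\ne0$, whose compact support $Z$ is disjoint from $\Sigma\cup\{x_j,P^vx_j\}$. Put $\Psi_\nu=e^{W/\nu}$ and $f^\nu=(\Psi_\nu)_*g^\nu$. Persistence provides $u^\nu\wto u$ and $v^\nu\wto v$ such that, in the notation \eqref{eq_Q} and for large $\nu$,
\begin{equation}\label{eq_conj}
p(\Psi_\nu Q_\nu\Psi_\nu^{-1}x_i)=p(\Psi_\nu Q'_\nu\Psi_\nu^{-1}x_i)\qquad\text{for all }i.
\end{equation}

There is a neighbourhood $U$ of $x_*$ such that $U$, $Q_\nu(U)$ and $Q'_\nu(U)$ miss $Z$ for large $\nu$. For $x_i\in U$, equation \eqref{eq_conj} therefore says that the analytic map $p\circ Q_\nu-p\circ Q'_\nu$ vanishes at $x_i$. By Lemma~\ref{lem_tail} it vanishes at $x_j$ as well.

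For large $\nu$ the points $x_j$ and $Q'_\nu x_j$ lie outside $Z$. So \eqref{eq_conj} with $i=j$ gives
\[
p(\Psi_\nu Q_\nu x_j)=p(Q'_\nu x_j)=p(Q_\nu x_j).
\]
Multiply the difference of the outer terms by $\nu$ and let $\nu\to\infty$. Since $Q_\nu x_j\to y$, we get $dp(W(y))=0$, a contradiction.
\end{proof}

\begin{prop}[a sequence determines the flow]\label{prop_seq}
For a generic $f$, if $P^ux_j=P^vx_j$ for all large $j$, then $P^u=P^v$ on $\M$.
\end{prop}

\begin{proof}
For $m\ge1$ and $k\in\{0,1,\dots,\infty\}$, let $\Rel_{k,m}$ be the condition that $P(f,u)$ and $P(f,v)$ have the same $k$-jet at every $x_i$ with $i\ge m$. Let $f$ have the persistence property for all these conditions. By hypothesis $(f,u,v)\in\Rel_{0,m}$ for some $m$.

Suppose that $(f,u,v)\in\Rel_{k,m}$ with $k<\infty$. Fix $j\ge m$. Let $W$ be any vector field supported in a small ball around $x_j$ which lies in $D$ and contains no other $x_i$. Put $\Psi_\nu=e^{W/\nu}$ and $f^\nu=(\Psi_\nu^{-1})_*g^\nu$. By persistence, for large $\nu$ the maps $\Psi_\nu^{-1}Q_\nu\Psi_\nu$ and $\Psi_\nu^{-1}Q'_\nu\Psi_\nu$ have the same $k$-jet at each $x_i$, $i\ge m$. Equivalently, $Q_\nu$ and $Q'_\nu$ have the same $k$-jet at each $\Psi_\nu x_i$, $i\ge m$.

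Let $\partial^\alpha$ be a partial derivative of order $|\alpha|\le k$ in the chart of $D$. The analytic map $\partial^\alpha(Q_\nu-Q'_\nu)$ vanishes at $\Psi_\nu x_j$ and at all $x_i$ with $i>j$. By Lemma~\ref{lem_tail} it also vanishes at $x_j$. Passing to the limit in the difference quotient, we find that the derivative of $\partial^\alpha(P^u-P^v)$ along $W(x_j)$ is zero. The vector $W(x_j)$ and the index $j\ge m$ were arbitrary, so $(f,u,v)\in\Rel_{k+1,m}$.

By induction, $(f,u,v)\in\Rel_{\infty,m}$. Apply persistence for this condition to the sequence $g^\nu$ itself. The resulting analytic maps $Q_\nu$ and $Q'_\nu$ have the same Taylor series at $x_m$. Hence they coincide on the connected manifold $\M$. Letting $\nu\to\infty$ we get $P^u=P^v$.
\end{proof}

\section{From one system to all systems}\label{sec_all}

We now show that a coincidence for a generic system is a coincidence for every system. For $h\in\F$ and $k\ge0$ put
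\[
\Delta_{h,k}(f,u,v)(x)=\frac{\partial^k}{\partial\eps^k}\Big|_{\eps=0}\Big(P(f+\eps h,u)(x)-P(f+\eps h,v)(x)\Big)\in\R^n .
\]

\begin{lem}\label{lem_var}
Let $h\in\F$ be analytic. For a generic $f$, if $P^u=P^v$ on $\M$, then $\Delta_{h,k}(f,u,v)\equiv0$ for all $k$.
\end{lem}

\begin{proof}
Let $f$ have the persistence property for each of the conditions $\Delta_{h,k}\equiv0$, $k\ge0$. The case $k=0$ is the hypothesis. Suppose that $\Delta_{h,k}(f,u,v)\equiv0$. For $x\in\M$ consider the linear map
\[
\Lambda_x(w)=\frac{\partial}{\partial\tau}\Big|_{\tau=0}\Delta_{h,k}(f+\tau w,u,v)(x),\qquad w\in\F .
\]
Since $\Lambda_x(h)=\Delta_{h,k+1}(f,u,v)(x)$, it suffices to prove that $\Lambda_x=0$.

Fix $z\in\M$. The curves $t\mapsto(P^u_t)^{-1}z$ and $t\mapsto(P^v_t)^{-1}z$ are absolutely continuous. As $d\ge2$, they do not cover $\M$. Choose a point $y$ outside both curves. The two trajectories $P^u_ty$ and $P^v_ty$ miss $z$, and therefore miss a closed ball $Z$ centred at $z$.

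Let $w\in\F$ be supported in $Z$, and put $f^\nu=g^\nu+w/\nu$. Persistence provides $u^\nu\wto u$ and $v^\nu\wto v$ such that, for large $\nu$,
\begin{equation}\label{eq_with}
\Delta_{h,k}(g^\nu+w/\nu,u^\nu,v^\nu)\equiv0 .
\end{equation}
By Lemma~\ref{lem_reg}a), there is a neighbourhood $U$ of $y$ with the following property. For large $\nu$ and small $\eps$, the trajectories of $g^\nu+\eps h$ which start in $U$ and are driven by $u^\nu$ or $v^\nu$ miss $Z$. They are then also trajectories of $f^\nu+\eps h$. So \eqref{eq_with} implies that $\Delta_{h,k}(g^\nu,u^\nu,v^\nu)$ vanishes on $U$. This map is analytic by Lemma~\ref{lem_reg}b), and hence
\begin{equation}\label{eq_without}
\Delta_{h,k}(g^\nu,u^\nu,v^\nu)\equiv0\quad\text{on }\M .
\end{equation}
Subtract \eqref{eq_without} from \eqref{eq_with}, multiply by $\nu$, and let $\nu\to\infty$. By Lemma~\ref{lem_reg}a) we get $\Lambda_x(w)=0$ for every $x\in\M$.

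Thus every point of $\M$ has a neighbourhood such that $\Lambda_x$ annihilates all $w$ supported in it. By a partition of unity, $\Lambda_x$ annihilates all compactly supported $w$. Finally, $\Lambda_x(w)$ depends only on the restriction of $w$ to a neighbourhood of the two compact trajectories of $x$. Hence $\Lambda_x=0$.
\end{proof}

\begin{prop}[generic coincidences are universal]\label{prop_all}
For a generic $f$, if $P(f,u)=P(f,v)$, then $P(g,u)=P(g,v)$ for every $g\in\F$.
\end{prop}

\begin{proof}
The topology of $C^\infty$ convergence on compact sets is separable and metrizable. By Lemma~\ref{lem_reg}c), there is a countable set $\mathcal H$ of analytic systems which is dense in $\F$ for this topology. Let $\Rel$ be the condition that $\Delta_{h,k}\equiv0$ for all $h\in\mathcal H$ and all $k$. Let $f$ satisfy Lemma~\ref{lem_var} for every $h\in\mathcal H$ and have the persistence property for $\Rel$.

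If $P(f,u)=P(f,v)$, then $(f,u,v)\in\Rel$. So $(g^\nu,u^\nu,v^\nu)\in\Rel$ for large $\nu$, with suitable $u^\nu\wto u$ and $v^\nu\wto v$. For $h\in\mathcal H$ and $x\in\M$, the map
\[
\eps\mapsto P(g^\nu+\eps h,u^\nu)(x)-P(g^\nu+\eps h,v^\nu)(x)
\]
is analytic on $\R$ and has zero Taylor series at $0$. It therefore vanishes at $\eps=1$. Letting $\nu\to\infty$ gives $P(f+h,u)=P(f+h,v)$ for all $h\in\mathcal H$. By density and Lemma~\ref{lem_reg}a), the same holds for all $h\in\F$.
\end{proof}

\section{Separation of controls by systems in the plane}\label{sec_plane}

It remains to separate two inequivalent controls by some system on $\M$. The nilpotent systems which compute the signature need arbitrarily many dimensions, and we may have only two. We replace them by constant vector fields on a covering of a punctured plane.

\begin{prop}\label{prop_sep}
If $u\not\sim v$, then there is a compactly supported system $g$ on $\M$ such that $P(g,u)\ne P(g,v)$.
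\end{prop}

We need the following lemma, which is proved in the Appendix.

\begin{lem}\label{lem_proj}
Let $\eta:[0,T]\to\R^r$ be a Lipschitz curve with $|\dot\eta|=1$ a.e. There exist a real-linear map $A:\R^r\to\C$ and Borel functions $\varphi_1,\dots,\varphi_r:\C\to\C$ such that the curve $c=A\eta$ satisfies
\[
\dot\eta_i(t)=\varphi_i(c(t))\,\dot c(t)\qquad\text{for a.e. }t,\quad i=1,\dots,r .
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop_sep}]
Put $w=u*v^{-1}$. By (S1), some signature coefficient $S_I(w)$ with $I=(i_1,\dots,i_k)$, $k\ge1$, is nonzero. Since $P(g,w)=P(g,v)^{-1}\circ P(g,u)$, it suffices to find $g$ for which $P(g,w)$ is not the identity.

Let $\eta$ be the path of $w$, parametrized by arc length. This changes neither the signature nor the end-point maps. Take $A$, $c$, $\varphi_i$ from Lemma~\ref{lem_proj}, and let $\mu$ be the image of the measure $|\dot c(t)|dt$ under $c$. The multilinear form
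\[
\mathcal I(\psi_1,\dots,\psi_k)=\int_{0<t_1<\dots<t_k<T}\ \prod_{j=1}^k\psi_j(c(t_j))\,\dot c(t_j)\ dt_1\cdots dt_k
\]
is bounded in modulus by $\prod_j\|\psi_j\|_{L^1(\mu)}$. The functions $\varphi_i$ belong to $L^1(\mu)$, and $\mathcal I(\varphi_{i_1},\dots,\varphi_{i_k})=S_I(w)\ne0$.

The compact set $\Gamma=c([0,T])$ has zero area. By the Hartogs--Rosenthal theorem \cite[Ch.~II]{Gam}, every continuous function on such a set is a uniform limit of rational functions with poles off the set. These rational functions are therefore dense in $L^1(\mu)$. So we can choose rational functions $R_1,\dots,R_k$, whose poles form a finite set $F\subset\C\setminus\Gamma$, with
\[
\mathcal I(R_1,\dots,R_k)\ne0 .
\]

Let $\pi:\Pi\to\C\setminus F$ be the universal covering, and let $\tilde c$ be a lift of $c$. The Riemann surface $\Pi$ is diffeomorphic to $\R^2$. Since it is simply connected, we can define holomorphic functions on it by
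\[
G_0=1,\qquad dG_j=G_{j-1}\,\pi^*(R_j(z)dz),\qquad G_j(\tilde c(0))=0\quad(j=1,\dots,k).
\]
Then $G_k(\tilde c(T))=\mathcal I(R_1,\dots,R_k)\ne0$. Consequently $\tilde c(T)\ne\tilde c(0)$.

Let $Y_i$ be the lift to $\Pi$ of the constant vector field $Ae_i$, where $e_1,\dots,e_r$ is the standard basis of $\R^r$. The curve $\tilde c$ solves the equation $\dot y=\sum_iY_i(y)\dot\eta_i(t)$. Identify $\Pi\times\R^{d-2}$ with a coordinate ball in $\M$. Multiply the fields $(Y_i,0)$ by a compactly supported function equal to $1$ near $\tilde c([0,T])\times\{0\}$. For the resulting system $g$, the map $P(g,w)$ sends $(\tilde c(0),0)$ to the different point $(\tilde c(T),0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main} ii)]
Let $f$ belong to the generic sets of Propositions \ref{prop_out}, \ref{prop_seq} and \ref{prop_all}. Suppose that $p\circ P^u=p\circ P^v$ on $X$. The first proposition gives $P^ux_j=P^vx_j$ for large $j$. The second gives $P^u=P^v$. The third gives $P(g,u)=P(g,v)$ for all $g\in\F$. By Proposition~\ref{prop_sep}, $u\sim v$.
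\end{proof}

\section{Taylor series and finite samples}

The input-output maps of a smooth system need not be analytic. Nevertheless, for a generic system they have the unique continuation property at all points simultaneously.

\begin{thm}[unique continuation]\label{thm_jet}
Under Assumptions \ref{asmp_M} and \ref{asmp_p}, a generic system has the following property. If $p\circ P^u$ and $p\circ P^v$ have the same Taylor series at some point of $\M$, then $u\sim v$.
\end{thm}

\begin{proof}
Exhaust $\M$ by compact sets $K_L$. Apply Lemma~\ref{lem_fort}, for each $L$, to the space $B_L\times B_L\times K_L$ and to the closed set of those $(f,u,v,x)$ for which the two Taylor series agree at $x$. Let $f$ be generic, and let $(f,u,v,x)$ belong to this set. Taking $f^\nu=g^\nu$, we obtain analytic maps $p\circ Q_\nu$ and $p\circ Q'_\nu$ with the same Taylor series at some point. They coincide on $\M$, and in the limit $p\circ P^u=p\circ P^v$ on $\M$. Now apply Theorem~\ref{thm_main} to any fixed bounded infinite set.
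\end{proof}

A \emph{network of depth $k$} is a control which is constant on each of $k$ equal subintervals of $[0,1]$. The dimension count in the next proof is the one used by Sontag \cite{Son} for analytic systems.

\begin{cor}[finite depth]\label{cor_depth}
Let $f$ have the property in Theorem~\ref{thm_jet}, and let $N=2kr+1$. For almost every $(x^1,\dots,x^N)\in\M^N$, any two networks of depth $k$ with the same outputs at these points are equivalent.
\end{cor}

\begin{proof}
Write $\theta=(u,v)\in\R^{2kr}$ and $G(\theta,x)=p(P^ux)-p(P^vx)$. This is a smooth map. Suppose that $u\not\sim v$ and $G(\theta,x)=0$. Then $G(\theta,\cdot)$ vanishes at $x$ to a finite order. So, in one of countably many charts, some partial derivative $H$ in $x$ (possibly of order $0$) of a component of $G$ satisfies $H(\theta,x)=0$ and $d_xH(\theta,x)\ne0$.

It follows that the tuples $(\theta,x^1,\dots,x^N)$ with $u\not\sim v$ and equal outputs lie in countably many submanifolds of codimension $N$ in $\R^{2kr}\times\M^N$. These submanifolds have dimension $Nd-1$, so their projections to $\M^N$ have measure zero.
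\end{proof}

For general controls, finitely many approximate measurements give approximate information. This property is stable under perturbations.

\begin{cor}[finite accuracy]\label{cor_open}
Let $X$ be bounded and infinite, and let $L,\eps>0$. For every $f$ in an open dense subset of $\F$ there exist a finite set $X'\subset X$ and $\delta>0$ with the following property. If $u,v\in B_L$ and $|p\circ P^u-p\circ P^v|\le\delta$ on $X'$, then $|S_I(u)-S_I(v)|<\eps$ for all words $I$ of length at most $1/\eps$.
\end{cor}

\begin{proof}
The functions $S_I$ are weakly continuous on $B_L$. So the pairs $(u,v)$ which violate the conclusion form a compact set $K$. If $f$ is identifiable from $X$, then each pair in $K$ has different outputs at some point of $X$. By compactness and Lemma~\ref{lem_reg}a), one finite set $X'$ and one $\delta$ serve all pairs in $K$ and all systems near $f$. Identifiable systems are dense by Theorem~\ref{thm_main}.
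\end{proof}

Since this set is open and dense, it contains a dense set of analytic systems.

\section{Ensemble optimal control for growing training sets}

\subsection{Convergence of the trained weights}

The functional \eqref{eq_J} is coercive and weakly lower semicontinuous, so it has global minimizers. Suppose that the labels come from an unknown control $u^*$. By (S2) and (S3), the most one can hope to recover is its reduced control. With identifiability at hand, the usual compactness argument for Tikhonov regularization does recover it.

\begin{thm}[recovery of the weights]\label{thm_train}
Let $f$ be identifiable from $X$, let $u^*$ be any control, and let $\bar u$ be its reduced control.

i) Let $X=\{x^1,x^2,\dots\}$ and $c_k=p(P^{u^*}x^k)$. If $N_\nu\to\infty$, $\beta_\nu\to0$, and $u^\nu$ is a global minimizer of $\mathcal J_{N_\nu,\beta_\nu}$, then $u^\nu\to\bar u$ in the norm of $L^2$.

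ii) Let $X$ be the compact support of a probability measure $m$, and let the points $x^k$ be independent with law $m$. Let $c_k=p(P^{u^*}x^k)+\xi_k$, where the errors $\xi_k$ are independent, identically distributed, centred, square-integrable and independent of the points. For every $\eps>0$ there is $\beta_0>0$ such that the following holds for each $\beta\in(0,\beta_0)$. Almost surely, for all large $N$, every global minimizer $u$ of $\mathcal J_{N,N\beta}$ satisfies $\|u-\bar u\|<\eps$.
\end{thm}

By Theorem~\ref{thm_main}, the hypothesis holds for generic $f$ whenever $X$ is bounded and infinite.

\begin{proof}
Put $\ell=\|\bar u\|$. We first prove the following claim.

\emph{If $\limsup\|u^\nu\|\le\ell$, and every weak limit point of $u^\nu$ has the same outputs on $X$ as $u^*$, then $u^\nu\to\bar u$ in norm.}

Indeed, a weak limit point is equivalent to $u^*$ and has norm at most $\ell$. So it equals $\bar u$. Hence $u^\nu\wto\bar u$, and the bound on the norms makes the convergence strong.

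i) We have $\mathcal J_{N_\nu,\beta_\nu}(u^\nu)\le\mathcal J_{N_\nu,\beta_\nu}(\bar u)=\beta_\nu\ell^2/2$. Therefore $\|u^\nu\|\le\ell$, and $p(P^{u^\nu}x^k)\to c_k$ for each $k$. By Lemma~\ref{lem_reg}a), the claim applies.

ii) Put $E(u)=\int|p\circ P^u-p\circ P^{u^*}|^2dm$ and $\sigma^2=\mathbb E|\xi_1|^2$. The function $E$ is weakly continuous on balls. It vanishes only if the two outputs agree on $X$. By the claim, there is $\delta>0$ such that
\[
E(u)\le\delta\ \text{ and }\ \|u\|^2\le\ell^2+\delta\quad\Longrightarrow\quad\|u-\bar u\|<\eps .
\]
Fix $\beta<\beta_0=\delta/(1+\ell^2)$. Comparison with $\bar u$ shows that almost surely, for large $N$, all minimizers lie in $B_L$, where $L^2=\ell^2+(\sigma^2+1)/\beta$. By the strong law of large numbers in the separable Banach space $C(B_L)$, almost surely
\[
\frac1N\sum_{k=1}^N|p(P^ux^k)-c_k|^2\to E(u)+\sigma^2\qquad\text{uniformly on }B_L .
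\]
Comparing with $\bar u$ again, we see that all minimizers satisfy $E(u)+\beta\|u\|^2\le\beta\ell^2+o(1)$ as $N\to\infty$. For large $N$ both inequalities above hold.
\end{proof}

\begin{rem}
The minimizers of \eqref{eq_J} come from the smooth Hamiltonian system of \cite[Section 3.2]{AS22}, so they are smooth in $t$. In the setting of i), every reduced control is a limit of such minimizers, including the discontinuous ones. Hence the optimal controls have no modulus of continuity which is uniform in $N$ and $\beta$.
\end{rem}

\subsection{The geometry of large ensembles}

Let $\mathcal G$ be the group of all end-point maps $P^u$, and let $X=\{x^1,x^2,\dots\}$. For $P,Q\in\mathcal G$ put
\[
\rho_N(P,Q)=\inf\left\{\|w\|\ \middle|\ P^w(Px^k)=Qx^k,\ k=1,\dots,N\right\}.
\]
This is the sub-Riemannian distance between the ensembles $(Px^k)_{k\le N}$ and $(Qx^k)_{k\le N}$.

\begin{thm}[the limit is a tree]\label{thm_tree}
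Let $f$ be identifiable from $X$. Then $u\mapsto P^u$ induces a bijection between the classes of controls and $\mathcal G$. As $N\to\infty$,
\[
\rho_N(P^u,P^v)\ \nearrow\ \ell(u^{-1}*v).
\]
With this limit distance, $\mathcal G$ is a complete real tree.
\end{thm}

\begin{proof}
The bijection follows from (S2) and identifiability. The numbers $\rho_N$ do not decrease with $N$. They are at most $\ell(u^{-1}*v)$, because the reduced control of $u^{-1}*v$ is admissible for every $N$.

Take admissible controls $w^N$ with $\|w^N\|\le\rho_N+1/N$, and let $w$ be a weak limit point. Then $P^w\circ P^u=P^v$ on $X$. So $u*w\sim v$, that is, $w\sim u^{-1}*v$. Hence $\ell(u^{-1}*v)\le\|w\|\le\lim\rho_N$.

The classes of controls with the distance $\ell(u^{-1}*v)$ form a complete real tree, by \cite{HL,LZ}.
\end{proof}

\section{Euclidean spaces, tori and the sphere. Hamiltonian systems}

The examples of \cite{AS22} on $\R^d$ and $\mathbb T^d$, $d\ge2$, contain two commuting vector fields. The examples on the sphere contain a periodic rotation. So none of them is identifiable, even from the whole manifold. By Theorem~\ref{thm_main}, each becomes identifiable from any prescribed bounded infinite set after an arbitrarily small smooth perturbation.

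For compact $\M$, generic systems are also controllable on finite ensembles \cite{AS20}. Such a system can realize any finite collection of input-state pairs, with distinct inputs and distinct states. Yet its outputs on one fixed convergent sequence determine the reduced control.

One of the examples on the sphere is Hamiltonian, and the perturbation can be made within this class.

\begin{thm}[Hamiltonian systems]\label{thm_ham}
Under Assumptions \ref{asmp_M} and \ref{asmp_p}, let $\M$ be compact with an analytic symplectic form, and let $X\subset\M$ be infinite. For a generic $(H_1,\dots,H_r)\in C^\infty(\M)^r$, the system of the Hamiltonian vector fields $\overrightarrow{H}_1,\dots,\overrightarrow{H}_r$ is identifiable from $X$.
\end{thm}

\begin{proof}
Replace $\F$ by $C^\infty(\M)^r$, in which the analytic tuples are dense. In Section~\ref{sec_seq} we need a field $W$ with a prescribed value at a point and with support in a prescribed ball. It can be taken Hamiltonian. Conjugation by its flow then amounts to composing the functions $H_i$ with that flow. In Section~\ref{sec_all}, take the perturbations $h,w$ to be tuples of Hamiltonians, and apply the partition of unity to the Hamiltonians. With these changes the proofs of Propositions \ref{prop_out}, \ref{prop_seq} and \ref{prop_all} apply as written.

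In the proof of Proposition~\ref{prop_sep}, the fields $Y_i$ are Hamiltonian for the area form $\eps\,\pi^*(dx\wedge dy)$, for any $\eps>0$. The curve $\tilde c$ lies in a relatively compact open disc of $\Pi$. This disc is symplectomorphic to a round disc of the same area \cite{GS}. For small $\eps$, its product with a small ball of $\R^{d-2}$ therefore embeds in a Darboux chart of $\M$. Cutting off the Hamiltonians outside a neighbourhood of the trajectory gives a separating Hamiltonian system.
\end{proof}

\section{Appendix: proofs of technical lemmas}

\subsection{Proof of Lemma \ref{lem_reg}}

The metric of $\M$ is complete and the fields are bounded. So the flows exist, and the trajectories issued from a compact set stay in a compact set.

a) Adjoin $\eps$ as a constant state variable. Cut off the fields outside a neighbourhood of the limit trajectories, and extend them to the ambient Euclidean space with compact support. The norms $\|u^\nu\|$ are bounded. Hence trajectories $x^\nu(\cdot)$ with convergent initial points are uniformly H\"older continuous of exponent $1/2$. If a subsequence converges uniformly to $x(\cdot)$, then $f_i^\nu(x^\nu(\cdot))\to f_i(x(\cdot))$ uniformly. Together with $u^\nu\wto u$, this lets us pass to the limit in the integral equation.

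By uniqueness for the limit equation, the flows converge uniformly in $t$ and in the initial point. In particular, the cut-off has no effect for large $\nu$. Gronwall's inequality, applied to the variational equations, bounds the derivatives of each order in the initial point, uniformly in $\nu$ and $t$. The convergence in $C^\infty$ follows by interpolation.

b) Near a given trajectory, the fields extend holomorphically in finitely many charts. The Picard iterates are holomorphic in the initial point and in $\eps$. They converge uniformly on short time intervals.

c) Whitney's approximation theorem \cite[Lemma 6]{Whi} implies the following. Given a smooth map $F$ on $\R^n$ and a positive continuous function $\delta$, there is an analytic map $G$ such that $|\partial^\alpha(G-F)(x)|<\delta(x)$ whenever $|\alpha|\le1/\delta(x)$. Apply this to a smooth extension of $f_i:\M\to\R^n$. Restrict $G$ to $\M$ and project it orthogonally onto $T\M$. The result is an analytic vector field. If $\delta$ is small enough and decreases fast enough at infinity, this field has bounded covariant derivatives of all orders and lies in a prescribed neighbourhood of $f_i$. \qed

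\subsection{Proof of Lemma \ref{lem_proj}}

We seek $A=a+ib$, where $a,b$ are real linear forms on $\R^r$. By Fubini's theorem we can choose $a$ so that $a(\dot\eta(t))\ne0$ for a.e.\ $t$. For the Lipschitz function $\alpha=a\circ\eta$, the area formula reads
\[
\int_E|\dot\alpha(t)|\,dt=\int_\R\#\big(E\cap\alpha^{-1}(y)\big)\,dy .
\]
It shows that almost all level sets of $\alpha$ are finite, and that preimages of null sets under $\alpha$ are null.

If $\alpha^{-1}(y)$ is finite, then almost every $b$ is injective on the finite set $\eta(\alpha^{-1}(y))$. The set of pairs $(b,y)$ for which this injectivity fails is $\sigma$-compact, and hence measurable. By Fubini's theorem we can fix $b$ for which injectivity holds for a.e.\ $y$. Then, for $t,t'$ outside a null set,
\[
c(t)=c(t')\quad\Longrightarrow\quad\eta(t)=\eta(t').
\]

Suppose that $\eta(t)=\eta(t')$ and that the derivatives $\dot\eta(t),\dot\eta(t')$ exist and are linearly independent. Then $(t,t')$ is an isolated point of the set of pairs with $\eta(t)=\eta(t')$. There are only countably many such points.

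We thus obtain a set $E\subset[0,T]$ of full measure with two properties. On $E$ the derivative $\dot\eta$ exists and $\dot c\neq0$. If $t,t'\in E$ and $c(t)=c(t')$, then $\dot\eta(t)$ is a real multiple of $\dot\eta(t')$. Consequently the formula
\[
\varphi_i(c(t))=\dot\eta_i(t)/\dot c(t),\qquad t\in E,
\]
defines a function on $c(E)$.

By Lusin's theorem, after removing a null set we may assume that $E$ is a countable union of compact sets $E_l$ on each of which $\dot\eta$ is continuous. The map $c:E_l\to c(E_l)$ is a quotient map, so $\varphi_i$ is continuous on $c(E_l)$. Extending $\varphi_i$ by zero outside $c(E)$, we obtain the required Borel function. \qed

\begin{thebibliography}{99}

\bibitem{AS20} A. Agrachev, A. Sarychev, Control in the spaces of ensembles of points, SIAM J. Control Optim. 58 (2020) 1579--1596.

\bibitem{AS22} A. Agrachev, A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, J. Dyn. Control Syst. 28 (2022) 989--1008; arXiv:2008.12702.

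\bibitem{BD} I. Bailleul, J. Diehl, The inverse problem for rough controlled differential equations, SIAM J. Control Optim. 53 (2015) 2762--2780.

\bibitem{Chen} K.-T. Chen, Integration of paths, a faithful representation of paths by noncommutative formal power series, Trans. Amer. Math. Soc. 89 (1958) 395--407.

\bibitem{CLT} C. Cuchiero, M. Larsson, J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, SIAM J. Math. Data Sci. 2 (2020) 901--919.

\bibitem{Fef} C. Fefferman, Reconstructing a neural net from its output, Rev. Mat. Iberoamericana 10 (1994) 507--555.

\bibitem{Fort} M. K. Fort, Jr., Points of continuity of semi-continuous functions, Publ. Math. Debrecen 2 (1951) 100--102.

\bibitem{Fri} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, Invent. Math. 4 (1967) 118--138.

\bibitem{Gam} T. W. Gamelin, Uniform Algebras, Prentice-Hall, 1969.

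\bibitem{Ghys} \'E. Ghys, Groups acting on the circle, Enseign. Math. 47 (2001) 329--407.

\bibitem{GS} R. E. Greene, K. Shiohama, Diffeomorphisms and volume-preserving embeddings of noncompact manifolds, Trans. Amer. Math. Soc. 255 (1979) 403--414.

\bibitem{HL} B. Hambly, T. Lyons, Uniqueness for the signature of a path of bounded variation and the reduced path group, Ann. of Math. 171 (2010) 109--167.

\bibitem{JC} Y. Jiang, X. Chen, Algebraic vector fields on compact homogeneous spaces are 2-generated, arXiv:2611.22265.

\bibitem{LZ} E. Le Donne, R. Z\"ust, Space of signatures as inverse limits of Carnot groups, ESAIM Control Optim. Calc. Var. 27 (2021); arXiv:1910.04589.

\bibitem{LBB} T. E. Loman, A. P. Browning, R. E. Baker, Structural functional identifiability and model discovery in differential equation models, arXiv:2606.30289.

\bibitem{PB} Y. Pan, H. B\"olcskei, Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs, arXiv:2606.27285.

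\bibitem{Sca} A. Scagliotti, Deep learning approximation of diffeomorphisms via linear-control systems, Math. Control Relat. Fields 13 (2023); arXiv:2110.12393.

\bibitem{Son} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553--583.

\bibitem{Tlas} T. Tlas, On the holonomic equivalence of two curves, Internat. J. Math. 27 (2016).

\bibitem{Whi} H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63--89.

\end{thebibliography}

\end{document}
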